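\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbf{T}_n}
\newcommand{\Os}{O^{*}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\begin{document}
\begin{center}
{\Large\bf Bartlett correction and tail accuracy of divergence tests of
independence in copula models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Key Words: copula; dual divergence; pseudo-likelihood; multivariate
rank statistics; Edgeworth expansion; moderate deviations; permanent.

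\medskip
\noindent{\bf Abstract.} Bouzebda and Keziou showed that a rank statistic built
from the dual form of the $\chi^2$-divergence has a $\chi^2$ limit under
independence. We determine the error in this limit theorem, for all power
divergences and in all dimensions. It is an explicit term of order $n^{-1}$ plus
a remainder of order $n^{-2}$. The pseudo-likelihood ratio is the only member of
the family that is Bartlett correctable in every model. After correction, its
tail probability at $x$ is approximated with relative error of order
$(1+x)^2/n^2$ for $x\le n^{1-\varepsilon}$. No Cram\'er condition is imposed.
Unbounded scores, such as those of the Clayton and Gaussian copulas, cost only a
power of $\log n$ in the remainders.

\section{Introduction and motivations}

A parametric copula with unspecified margins is a standard model for dependence;
see Nelsen (1999) and Joe (1997). Inference is usually based on the ranks,
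through the pseudo-likelihood studied by Genest \emph{et al.} (1995). In many
families independence lies on the edge of the parameter set, and the constrained
pseudo-likelihood ratio then has a nonstandard limit. Bouzebda and Keziou (2008)
proposed to continue the model across the edge and to maximize a dual form of
the $\chi^2$-divergence. Their main theorem, for bivariate data and a real
parameter, says that the resulting statistic $\T$ tends in law to $\chi^2_1$
under independence. It gives no information on the error of the test at a given
sample size, or on small $p$-values. These two questions are our subject.

Write $C_\theta$ for the copula, $c_\theta$ for its density, and let $\theta=0$
stand for independence. With $x_j=-\log u_j$, typical examples are the
Farlie--Gumbel--Morgenstern (FGM), Clayton and Gumbel--Barnett families,
\begin{align}
C_\theta(u_1,u_2)&=u_1u_2\{1+\theta(1-u_1)(1-u_2)\}, &&\theta\in[-1,1],\\
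C_\theta(u_1,u_2)&=(\ee^{\theta x_1}+\ee^{\theta x_2}-1)^{-1/\theta},
 &&\theta\ge0,\label{clayton}\\
C_\theta(u_1,u_2)&=u_1u_2\exp(-\theta x_1x_2), &&\theta\in[0,1],\label{gb}
\end{align}
and the $d$-variate Gaussian copula, indexed by its correlations. Independence
is a boundary point in \eqref{clayton} and \eqref{gb}.

Later work on these tests is of first order. Bouzebda and Keziou (2010) extended
the limit theorem to other divergences and dimensions. Keziou and Regnault
(2017) obtained large deviations on the logarithmic scale for related
statistics. More is known for \emph{linear} rank statistics. Berry--Esseen
bounds are due to Bolthausen (1984) and, for vectors, to Bolthausen and G\"otze
(1993), who also allow a nonlinear remainder. Edgeworth expansions were given by
Does (1983) and Schneller (1989, 2026). Relative errors of the normal
approximation were bounded by Chen \emph{et al.} (2013) and Liu and Zhang
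(2023), and with a skewness correction by Liu \emph{et al.} (2026). The closest
result on $\chi^2$-type tails that we know is that of Kolassa and Robinson
(2011). They reach relative error $O(n^{-1})$, even for $x$ proportional to $n$,
for a saddlepoint statistic in $k$-sample permutation problems. There the
permutation law is that of independent vectors conditioned on a fixed number of
sums. In the independence problem the number of constraints grows with $n$.

We prove three results for the whole family of power divergences, which contains
the statistic of Bouzebda and Keziou and the pseudo-likelihood ratio.
\begin{enumerate}
\item[-] The distribution function of $\T$ has an explicit expansion with
remainder of order $n^{-2}$. This gives the exact rate $n^{-1}$ in the limit
theorem, and critical values whose level error is of order $n^{-2}$.
\item[-] The pseudo-likelihood ratio is Bartlett correctable, although it is
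discrete and is not a likelihood ratio. The correction holds with relative error
for $x\le n^{1-\varepsilon}$. For bivariate data, the Bartlett constant exceeds
its value for known margins by exactly one.
\item[-] For every other power divergence, and a skew score, the $\chi^2$ tail
approximation breaks down at $x\asymp n^{1/3}$.
\end{enumerate}
To our knowledge none of these was known. For parametric likelihood ratios the
Bartlett correction is classical; see Lawley (1956), Barndorff-Nielsen and Hall
(1988), and Bickel and Ghosh (1990), from whom we take the use of a signed root
and of parity. Baggerly (1998) found that empirical likelihood is singled out
among power divergences in the same way. Our replacement for independence of the
summands is a theorem of Barvinok (2017) on zeros of permanents.

Section \ref{s2} defines the statistics and lists our conditions. Section
\ref{s3} contains the theorems, and Section \ref{s4} evaluates the constants for
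the families above. All proofs are in the Appendix.

\section{Rank statistics through power divergences}\label{s2}

Consider $n$ independent copies of a vector in $\R^d$, $d\ge2$, with continuous
margins, and a copula model indexed by $\theta\in\R^p$. The hypothesis
$\mathscr H_0$ is that the $d$ coordinates are independent. Let $U_1,\dots,U_n$
be the vectors of ranks divided by $n+1$ (or by $n$, where permitted below), and
let $\Gamma_n$ be the set of the $n$ possible values of a coordinate. We denote
by $P_n$ the empirical measure of the $U_k$, by $\Pi_n$ the uniform law on
$\Gamma_n^d$, and by $\Pi$ Lebesgue measure on $I=(0,1)^d$. Integrals are
written $\Pi f$, and so on.

For $\gamma\ne0$, the dual criterion of the power divergence of index $\gamma$ is
\begin{equation}\label{crit}
M_n(\theta):=\nu_n\Big(\frac{c_\theta^{1-\gamma}-1}{\gamma-1}\Big)+P_ng_\theta,
\qquad g_\theta:=\frac{1-c_\theta^{-\gamma}}{\gamma}.
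\end{equation}
The first integrand is $-\log c_\theta$ when $\gamma=1$. The measure $\nu_n$ is
$\Pi$, or, as in Keziou and Regnault (2017), the product $\Pi_n$ of the
empirical margins. For $\gamma=0$ we put $g_\theta:=\log c_\theta$ and
$M_n(\theta):=P_ng_\theta$. Fix any $\eta\in(0,1/2)$ and set
\begin{equation}\label{T}
\T:=2n\sup_{|\theta|\le n^{-\eta}}M_n(\theta).
\end{equation}
The supremum is over a full ball, so $c_\theta$ is continued beyond the
admissible set when $0$ is a boundary point. For $\gamma=0$, $\T$ is the
unconstrained pseudo-likelihood ratio. For $\gamma=2$, $\nu_n=\Pi$, $\eta=1/3$
and ranks divided by $n$, it is the local maximum analysed by Bouzebda and
Keziou (2008). Suprema over a fixed set are treated in Remark \ref{global}.

\begin{definition}
(i) A function is \emph{additive} if it has the form $\sum_jf_j(u_j)$. For
$f\in L^2(\Pi)$, let $f^\circ$ be $f$ minus its orthogonal projection on the
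additive functions. We call $f$ \emph{centred} if $f=f^\circ$, that is, if its
integral over any $d-1$ of the variables vanishes.

(ii) Let $\ell(u):=1-\sum_j\log\{u_j(1-u_j)\}$ and
$D_j:=u_j(1-u_j)\partial/\partial u_j$. A function $f\in C^2(I)$ has
\emph{logarithmic growth} if $f$ and all $D_jf$, $D_jD_kf$ are $O(\ell^C)$ for
some $C$.
\end{definition}

Our conditions are as follows.
\begin{enumerate}
\item[(A.1)] One of two cases holds.
\begin{enumerate}
\item[(S)] The map $(\theta,u)\mapsto c_\theta(u)$ is $C^\infty$ near
$\{0\}\times[0,1]^d$ and $c_0=1$. Its Taylor coefficients at $\theta=0$ are
denoted by $h_k$, for multi-indices $k\ne0$. Either scaling of the ranks and
either choice of $\nu_n$ is allowed.
\item[(L)] The ranks are divided by $n+1$, and $\nu_n=\Pi_n$. There are functions
$h_k$ of logarithmic growth such that, for each $j$, some $C_j$ and all large $n$,
\[
\Big|c_\theta-1-\sum_{1\le|k|\le j}\theta^kh_k\Big|
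\le(\log n)^{C_j}|\theta|^{j+1}
\quad\text{on }\Gamma_n^d,\text{ for }|\theta|\le n^{-\eta}.
\]
\end{enumerate}
\item[(A.2)] Every $h_k$ is centred.
\item[(A.3)] The score $a=(a_1,\dots,a_p)^\top:=\nabla_\theta c_\theta|_{\theta=0}$
satisfies $\Pi(aa^\top)=\Id$.
\end{enumerate}
Derivatives at $\theta=0$ are read off from the $h_k$. Condition (A.2) expresses
that the margins are uniform. Condition (A.3) is obtained by a linear change of
parameter whenever the Fisher information is nonsingular. We write $\Os(x)$ for
$O(x)$ in case (S), and for $O(x\log^Cn)$, with some constant $C$, in case (L).

\begin{remark}
These conditions ask for more smoothness in $\theta$ than those of Bouzebda and
Keziou (2008). On the other hand, their condition (C.2) requires a score of
bounded variation, which excludes the Clayton, Gumbel--Barnett and Gaussian
families. All three fall under (L). The choice $\nu_n=\Pi_n$ matters there: for
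$\theta<0$ the Clayton density vanishes on a set of positive measure, so that
$\Pi(1/c_\theta)=\infty$.
\end{remark}

\section{Accuracy of the tests based on divergences}\label{s3}

The constants in our theorems are built from
\[
t_{ijk}:=\Pi(a_ia_ja_k),\quad \tau_k:=\sum_it_{iik},\quad m:=\Pi|a|^4,\quad
\sigma:=\sum_{1\le j<k\le d}\Pi\big|\EE_\Pi(a\mid u_j,u_k)\big|^2.
\]
Note that $\sigma=p$ when $d=2$. We put $|t|^2:=\sum t_{ijk}^2$ and also regard
$t$ as a trilinear form. Let $e_{ij}$ and $r_{ij}$ be the components orthogonal
to $a_1,\dots,a_p$ of $\partial_{\theta_i}\partial_{\theta_j}c_\theta|_{\theta=0}$
and of $(a_ia_j)^\circ$, respectively. For matrices of functions write
\[
(e,r):=\sum_{i,j}\Pi(e_{ij}r_{ij}),\qquad [e,r]:=2(e,r)+\Pi(\tr e\,\tr r).
\]
Define $\omega$ by $n(\Pi_n-\nu_n)|a|^2=\omega+O(n^{-1})$. It is zero if
$\nu_n=\Pi_n$, and exists in case (S) by the Euler--Maclaurin formula. With
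$\gamma_1:=\gamma+1$ and $\gamma_2:=(\gamma+1)(\gamma+2)$, set
\begin{align}
2B_1&:=\sigma-\gamma\omega+\frac{\gamma_2}{4}m-\frac{\gamma_1}{3}|t|^2
 +(e-\gamma_1r,\,e-\gamma r)-\frac14[e,e],\label{B1}\\
B_2&:=\frac{\gamma(\gamma+3)}{8}m+\frac{\gamma(\gamma-2)}{12}|t|^2
 +\frac{\gamma^2}{8}\big(|\tau|^2+[r,r]\big)-\frac{\gamma}{4}[e,r],\label{B2}\\
B_3&:=\frac{\gamma^2}{24}\big(2|t|^2+3|\tau|^2\big).\label{B3}
\end{align}
Finally, $G_k$ is the $\chi^2_k$ distribution function, $\overline G_k:=1-G_k$,
and $\Delta G_k:=G_{k+2}-G_k$.

\begin{theorem}\label{th1}
Let (A.1)--(A.3) hold and $\gamma\in\R$. Under $\mathscr H_0$,
\[
\sup_{x\ge0}\Big|\PP(\T\le x)-G_p(x)-\frac1n\sum_{j=1}^3B_j\Delta^jG_p(x)\Big|
=\Os(n^{-2}).
\]
\end{theorem}

\begin{theorem}\label{th2}
Let (A.1)--(A.3) hold, $\gamma=0$ and $0<\zeta<1-2\eta$. Put
\begin{equation}\label{b}
b:=\frac1p\Big\{\sigma+\frac m2-\frac{|t|^2}{3}+(e-r,e)-\frac14[e,e]\Big\}.
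\end{equation}
Under $\mathscr H_0$, uniformly for $0\le x\le n^\zeta$,
\[
\PP\Big(\frac{\T}{1+b/n}>x\Big)
=\overline G_p(x)\Big\{1+\Os\Big(\frac{(1+x)^2}{n^2}\Big)\Big\}.
\]
\end{theorem}

\noindent As $\eta$ is at our disposal, $\zeta$ can be any number less than one.

\begin{theorem}\label{th3}
Let (A.1)--(A.3) hold, $\gamma\in\R$ and $0<\zeta<\min(1/2,1-2\eta)$. Under
$\mathscr H_0$, uniformly for $0\le x\le n^\zeta$,
\[
\frac{\PP(\T>x)}{\overline G_p(x)}=(1+o(1))\int_{|\xi|=1}
\exp\Big\{-\frac{\gamma\,t(\xi,\xi,\xi)\,x^{3/2}}{6\sqrt n}\Big\}\,d\xi,
\]
where $d\xi$ is the uniform probability on the unit sphere of $\R^p$.
\end{theorem}

\noindent The three proofs are given in Section \ref{app}.

\begin{remark}
The functions $\Delta^jG_p$ are linearly independent. Hence the Kolmogorov
distance from $\T$ to $\chi^2_p$ is of exact order $n^{-1}$, with no logarithm,
unless $B_1=B_2=B_3=0$. If $q$ is the $(1-\alpha)$-quantile of $\chi^2_p$, then by
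Theorem \ref{th1} the critical region
\[
\Big\{\T>q-\frac{1}{nG_p'(q)}\sum_{j=1}^3B_j\Delta^jG_p(q)\Big\}
\]
has level $\alpha+\Os(n^{-2})$. This is a correction of the kind introduced for
score tests by Cordeiro and Ferrari (1991). Nothing in it has to be estimated.
\end{remark}

\begin{remark}
Dividing $\T$ by $1+\mathrm{const}/n$ changes $B_1$ only. It can therefore remove
the term of order $n^{-1}$ if and only if $B_2=B_3=0$. This always holds for
$\gamma=0$, and it fails for every $\gamma\ne0$ when $t\ne0$. In the latter case,
for $\eta<1/3$, the ratio in Theorem \ref{th3} tends to one when $x=o(n^{1/3})$.
By Jensen's inequality it has a limit greater than one when $x/n^{1/3}$ tends to
a positive constant.
\end{remark}

\begin{remark}
For known margins, the moment calculation that leads to \eqref{b} is that of
Lawley (1956). The term $\sigma$ is then absent, and $r_{ij}$ changes by an
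additive function, which does not affect $(e,r)$. So the use of ranks adds
$\sigma/p$ to the Bartlett constant, and this equals one for $d=2$.
\end{remark}

\begin{remark}\label{global}
In case (S), let $\Theta_e$ be a compact neighbourhood of $0$ such that
$c_\theta(u)$ is continuous and positive on $\Theta_e\times[0,1]^d$,
$\Pi c_\theta=1$, and $c_\theta\not\equiv1$ for $\theta\ne0$. The three theorems
remain true when the supremum in \eqref{T} is taken over $\Theta_e$, with
$1-2\eta$ replaced by $1$. This is proved at the end of the Appendix.
\end{remark}

\section{Examples}\label{s4}

The FGM, Frank, Plackett and Ali--Mikhail--Haq families fall under (S). For
\eqref{clayton}, \eqref{gb} and the Gaussian copula (where $x_j$ is the normal
quantile of $u_j$), the formula for $c_\theta$ is holomorphic and bounded for
$|\theta|\le\mathrm{const}\,(1+|x|)^{-2}$, and its Taylor coefficients are
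polynomials in $x$. Cauchy's estimates give (L). In the first two families each
$h_k$ has the form $\partial_1\partial_2\{u_1u_2x_1x_2Q(x)\}$ with $Q$ a
polynomial. In the Gaussian family it is a combination of products of Hermite
polynomials, each involving at least two variables. So (A.2) holds.

For FGM, the normalized score is $3(1-2u_1)(1-2u_2)$ and $e=0$. For the next two
families put $L_{ij}:=L_i(x_1)L_j(x_2)$, where $L_1=1-x$ and $L_2=1-2x+x^2/2$ are
orthonormal Laguerre polynomials. Clayton's copula equals
$u_1u_2\{1+\theta x_1x_2+\frac12\theta^2x_1x_2(x_1x_2-x_1-x_2)+\cdots\}$, whence
\[
a=L_{11},\qquad r=4(L_{22}-L_{12}-L_{21}),\qquad e=4L_{22}-2L_{12}-2L_{21}.
\]
For Gumbel--Barnett, $a=-L_{11}$ and $e=r$, with the same $r$. For the bivariate
Gaussian copula, $a=x_1x_2$ and $e=r=(x_1^2-1)(x_2^2-1)$. The table gives exact
values, with $B_1,B_2,B_3$ computed for $\gamma=2$ and $\omega=0$.
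\begin{center}
\begin{tabular}{l|ccccc|ccc|c}
 &$m$&$t^2$&$(e,e)$&$(e,r)$&$(r,r)$&$B_1$&$B_2$&$B_3$&$b$\\ \hline
FGM&$\frac{81}{25}$&0&0&0&$\frac{16}{25}$&$7.28$&$5.01$&0&$2.62$\\[2pt]
Clayton&81&16&24&32&48&181&$133.25$&$\frac{40}3$&$\frac{61}6$\\[2pt]
Gumbel--Barnett&81&16&48&48&48&144&$109.25$&$\frac{40}3$&$\frac16$\\[2pt]
Gaussian&9&0&4&4&4&$16.5$&$11.25$&0&$\frac52$
\end{tabular}
\end{center}
For FGM with $\nu_n=\Pi$ and ranks divided by $n$, symmetry gives $\omega=0$. The
test of Bouzebda and Keziou at nominal level $0.05$ thus has level
$0.05+\lambda/n+O(n^{-2})$, with $\lambda\approx1.99$.

For the $d$-variate Gaussian copula, $p=\binom d2=\sigma$ and $e=r$. Counting
pairs of indices gives $|t|^2=2p(d-2)$ and
\[
m=p\Big\{9+6(d-2)+\binom{d-2}2\Big\},\qquad
[e,e]=p\Big\{12+8(d-2)+2\binom{d-2}2\Big\}.
\]
Hence $b=(2d+11)/6$. This is the constant of Bartlett (1954) for the test based
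on the correlation determinant of a normal sample. Here it applies to the rank
statistic, whatever the continuous margins.

\section{Conclusion}

The $\chi^2$ limit of the divergence statistics has an explicit error of order
$n^{-1}$, which can be large for the $\chi^2$-divergence and which can be
removed. For the pseudo-likelihood ratio a rescaling removes it, and the
approximation is then reliable for $p$-values as small as
$\exp(-n^{1-\varepsilon})$, far below what simulation of the permutation law can
resolve directly. Our results concern the null law only. They do not cover
Gumbel's extreme value copula, whose score at independence is not square
integrable.

\section{Appendix}\label{app}

We work under $\mathscr H_0$, with $n$ large. The $d$ coordinates of
$(U_1,\dots,U_n)$ are then independent uniform orderings of $\Gamma_n$. The
letters $c,C$ denote positive constants that do not depend on $n$. Let
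$\mathscr L$ be $C^\infty([0,1]^d)$ in case (S), and the set of functions of
logarithmic growth in case (L). It is an algebra, stable under
$f\mapsto f^\circ$. We write $\|f\|_\infty$ for the maximum of $|f|$ on
$\Gamma_n^d$, which is $\Os(1)$ for $f\in\mathscr L$. Let $f^\bullet$ be the
analogue of $f^\circ$ in $L^2(\Pi_n)$. Observe that $P_n-\Pi_n$ annihilates
additive functions. We begin with four lemmas.

\begin{lemma}\label{l1}
For $f\in\mathscr L$, both $(\Pi_n-\Pi)f$ and $\|f^\bullet-f^\circ\|_\infty$ are
$\Os(n^{-1})$. If $f$ is centred, then $\Pi_nf=\Os(n^{-2})$. Moreover,
\begin{equation}\label{var}
n\EE|(P_n-\Pi_n)a|^2=\Pi_n|a|^2+\sigma/n+\Os(n^{-2}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda,\lambda_n$ be the uniform laws on $(0,1)$ and $\Gamma_n$. The
distribution function of $\lambda_n-\lambda$ is bounded in modulus by $1/n$, and
in case (L) by $\min(u,1-u,1/n)$. By integration by parts, applying
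$\lambda_n-\lambda$ in one variable gains a factor $\Os(n^{-1})$, and applying it
in two different variables gains $\Os(n^{-2})$. Powers of $\ell$ have integrals
$\Os(1)$ in the remaining variables. Now expand the tensor powers of
$\lambda+(\lambda_n-\lambda)$, both for $\Pi_nf$ and for the conditional means of
$f$ given one coordinate. This proves the first sentence. For centred $f$ the
terms with at most one factor $\lambda_n-\lambda$ vanish, which proves the second.

Let $a=\sum_Aa_A$, over $A\subset\{1,\dots,d\}$, be the Hoeffding decomposition
under $\Pi_n$. Given $U_1$, the coordinates of $U_2$ are independent and uniform
on the remaining $n-1$ points. So
$\EE\{a_A(U_2)\mid U_1\}=(1-n)^{-|A|}a_A(U_1)$, and the left side of \eqref{var} is
\[
\sum_{A\ne\emptyset}\{1+(n-1)(1-n)^{-|A|}\}\,\Pi_n|a_A|^2 .
\]
By the first part, $\Pi_n|a_A|^2=\Os(n^{-2})$ for $|A|\le1$, and
$\sum_{|A|=2}\Pi_n|a_A|^2=\sigma+\Os(n^{-1})$.
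\end{proof}

We shall use Theorem 3.1 of Barvinok (2017): \emph{for each $d\ge2$ there is
$\epsilon_d>0$ such that, for every $n$ and every complex array
$(z_{i_1\dots i_d})$ of size $n\times\dots\times n$ with all
$|z_{i_1\dots i_d}-1|\le\epsilon_d$, the sum
$\sum_{\pi_2,\dots,\pi_d}\prod_{i=1}^nz_{i\,\pi_2(i)\dots\pi_d(i)}$ over
permutations is nonzero.} Part (b) of the next lemma says that the
pseudo-likelihood has bounded total mass, and is the source of the Bartlett
correction. For doubly stochastic matrices, a sharper approximation is due to
McCullagh (2014).

\begin{lemma}\label{l2}
There are $\delta,C>0$, depending only on $d$, with the following properties.
\begin{enumerate}
\item[(a)] $K(f):=n^{-1}\log\EE\exp(nP_nf)$, with $K(0)=0$, is holomorphic on
$\{f:\Gamma_n^d\to\mathbb C,\ \|f\|_\infty<\delta\}$, and $|K|\le C$ there.
\item[(b)] If $h=h^\bullet$ is complex and $\|h\|_\infty<\delta/2$, then
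$|K(\log(1+h))|\le C/n$.
\item[(c)] Let $K_j$ be the $j$-th derivative of $K$ at $0$. If $h=h^\bullet$
then, up to $O(\|h\|_\infty^j/n)$,
\[
K_2(h,h)=\Pi_nh^2,\quad K_3(h,h,h)=\Pi_nh^3,\quad
K_4(h,h,h,h)=3\Pi_n\{(h^2)^\bullet\}^2-2\Pi_nh^4.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The expectation is Barvinok's sum for the array $\ee^f$, divided by
$n!^{d-1}$. For small $\delta$ it has no zero on the polydisc
$\|f\|_\infty<2\delta$. There $K$ is holomorphic and $\mathrm{Re}\,K\le2\delta$.
The Borel--Carath\'eodory inequality on complex lines through $0$ gives
$|K|\le4\delta$ for $\|f\|_\infty<\delta$. By Cauchy's estimates, the derivatives
of $K$ of any fixed order are bounded on smaller polydiscs, uniformly in $n$.

(b) We have $\EE\prod_{i\le n}(1+h(U_i))=\sum_k\binom nkE_k$, where
$E_k:=\EE\prod_{i\le k}h(U_i)$. The indicator that $v_1,\dots,v_k$ are distinct
equals
\[
\det(1_{\{v_i=v_j\}})=\sum_\pi\mathrm{sgn}(\pi)\,
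1_{\{v\text{ is constant on the cycles of }\pi\}}.
\]
Apply this to each coordinate of $k$ independent points $V_1,\dots,V_k$ of law
$\Pi_n$. Then $E_k$ is the factor $\{n^k(n-k)!/n!\}^d\le\ee^{dk}$ times a signed
sum over $(\pi_1,\dots,\pi_d)$. If some $i$ is moved by at most one $\pi_j$, then
$d-1$ coordinates of $V_i$ occur only in $h(V_i)$, and the term vanishes. In the
other terms, the numbers $l_j$ of points moved by $\pi_j$ satisfy
$\sum_jl_j\ge2k$. Each term is at most
$\|h\|_\infty^k\prod_jn^{\mathrm{cyc}(\pi_j)-k}$ in modulus, where
$\mathrm{cyc}$ counts cycles.

The sum of $n^{\mathrm{cyc}(\pi)-k}$ over the $\pi$ that move exactly a given set
of $l\ge1$ points is $l!\,n^{-l}$ times the coefficient of $z^l$ in
$\{\ee^{-z}/(1-z)\}^n$. This series has nonnegative coefficients and is at most
$\ee^{nz^2}$ for $0\le z\le1/2$. Taking $z=\frac12\sqrt{l/n}$ bounds the sum by
$3^l(k/n)^{l/2}$. There are at most $2^{dk}$ choices of the $d$ sets. Hence
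\[
\binom nk|E_k|\le\Big(\frac{\ee n}k\Big)^k(6\ee)^{dk}\Big(\frac kn\Big)^k
\|h\|_\infty^k=\{\ee(6\ee)^d\|h\|_\infty\}^k .
\]
For small $\delta$ the expectation thus stays within $1/2$ of $1$, and (b) follows.

(c) Since $K(f)=\Pi_nf+K(f^\bullet)$ near $0$, we have $K_1=\Pi_n$, and for
$j\ge2$ the form $K_j$ is unchanged if an argument $f$ is replaced by
$f^\bullet$. By (b), the coefficient of $z^j$ in $K(\log(1+zh))$ is
$O(\|h\|_\infty^j/n)$. For $j=2,3,4$ these coefficients are
\begin{gather*}
\tfrac12K_2(h,h)-\tfrac12\Pi_nh^2,\qquad
\tfrac16K_3(h,h,h)-\tfrac12K_2(h,h^2)+\tfrac13\Pi_nh^3,\\
\tfrac1{24}K_4(h,h,h,h)-\tfrac14K_3(h,h,h^2)+\tfrac18K_2(h^2,h^2)
+\tfrac13K_2(h,h^3)-\tfrac14\Pi_nh^4 .
\end{gather*}
Solve in turn, polarizing each formula before using it in the next.
\end{proof}

The next lemma replaces Cram\'er's condition. For earlier bounds on
characteristic functions of permutation sums see van Zwet (1982) and Roos
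(2020); the latter also works with pairs of rows.

\begin{lemma}\label{l3}
Let $f=(f_1,\dots,f_N)$ consist of centred, linearly independent functions in
$\mathscr L$. There is $c>0$ such that, for all real $g$ with
$\|g\|_\infty\le c$ and all $v\in\R^N$ with $|v|\le cn^2$,
\[
\big|\EE\exp\{nP_n(g+\mathrm iv\cdot f)\}\big|
\le2\exp\{-cn\min(|v|^2,1)\}\,\EE\exp(nP_ng).
\]
\end{lemma}

\begin{proof}
Write $v\cdot f=\lambda F$ with $\lambda=|v|>0$. The function $F$ is not
additive, so one of its mixed second derivatives is not identically zero. By
compactness of the unit sphere there is $\epsilon>0$, independent of $v$, such
that, after relabelling the coordinates,
$\epsilon\le|\partial_1\partial_2F|\le1/\epsilon$ on a cube of side $\epsilon$.
For $x,x'\in\Gamma_n^d$, let $\Lambda(x,x')$ be $\lambda\{F(x)+F(x')\}$ minus the
same quantity after the first coordinates of $x$ and $x'$ are exchanged. Call the
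pair \emph{good} if $\Lambda(x,x')$ is at distance at least
$\epsilon_1\min(\lambda,1)$ from $2\pi\mathbb Z$.

Let $s$ be the largest multiple of the mesh of $\Gamma_n$ not exceeding
$\min(\epsilon/2,\sqrt{\epsilon/\lambda})$. It is at least half this minimum if
$\lambda\le\epsilon n^2$. Consider a grid square of side $s$ in the cube,
parallel to the first two axes. The alternating sum of $\lambda F$ over its
corners has modulus in $[4\epsilon_1\min(\lambda,1),1]$, for a suitable
$\epsilon_1>0$. For every $x'$, the function $\Lambda(\cdot,x')$ has the same
alternating sum, so one of the corners forms a good pair with $x'$. There are at
least $cn^d$ such squares, and a point is a corner of at most four. Thus two
independent points of law $\Pi_n$ are good with probability at least $c$. The
same holds for $(U_1,U_2)$, whose law is within $d/n$ of $\Pi_n\otimes\Pi_n$ in
total variation.

A transposition in one of the $d$ orderings changes the number of good pairs
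$(U_{2l-1},U_{2l})$, $l\le n/2$, by at most two. By the Azuma--Hoeffding
inequality for permutations (Maurey, 1979), this number is at least
$\epsilon_2n$ outside an event of probability $\ee^{-\epsilon_3n}$. Under the law
tilted by $\exp(nP_ng)$, that event has probability at most
$\ee^{-\epsilon_3n/2}$ if $\|g\|_\infty\le\epsilon_3/4$.

Now condition on the sample up to exchanges of first coordinates within these
pairs. This determines which pairs are good. Under the tilted law the exchanges
are conditionally independent, with odds between $\ee^{-4\|g\|_\infty}$ and
$\ee^{4\|g\|_\infty}$. As
$|q+(1-q)\ee^{\mathrm i\Lambda}|^2=1-4q(1-q)\sin^2(\Lambda/2)$, each good pair
contributes a factor of modulus at most $\exp\{-c\min(\lambda^2,1)\}$ to the
conditional characteristic function.
\end{proof}

Call a function of a fixed number of variables, depending on $n$, \emph{regular}
if it is holomorphic and $\Os(1)$ on a complex ball about $0$ whose radius has
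reciprocal $\Os(1)$. Such a ball eventually contains the ball of radius
$n^{-\epsilon}$, for every $\epsilon>0$. Sums, products and derivatives of
regular functions are regular. So are compositions, if the inner function is
$\Os(n^{-1})$ at $0$. If $F(v,y)$ is regular, $F(0)=\Os(n^{-1})$ and
$\partial_yF(0)$ has a bounded inverse, the contraction principle gives a regular
solution $y(v)$ of $F=0$, with $y(0)=O(|F(0)|)$.

We use Laplace's method in the following form. Let $H(v,y)$ and $A(v,y)$ be
regular, with $y\in\R^l$. Suppose that $H$ and $\nabla_yH$ vanish at $y=0$, and
that $H'':=\nabla_y^2H(v,0)$ is real for real $v$ and equals $\Id+\Os(n^{-1})$ at
$v=0$. Let $v$ be real with $|v|\le n^{-\epsilon}$, and let the set $\mathscr D$
lie between the balls of radii $n^{\epsilon-1/2}$ and $n^{-\epsilon}$ about $0$.
Then
\begin{equation}\label{laplace}
\int_{\mathscr D}\ee^{-nH(v,y)+A(v,y)}dy
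=(2\pi/n)^{l/2}\ee^{\widetilde A(v)}\{1+\Os(n^{-2})\},
\qquad\widetilde A\text{ regular}.
\end{equation}
Indeed, with $y=x/\sqrt n$ the exponent is
$A(v,0)-\frac12x^\top H''x+o(1+|x|^2)$. Factor out $\ee^{A(v,0)}$ and expand in
powers of $n^{-1/2}$. The terms of orders $n^{-1/2}$ and $n^{-3/2}$ are odd in
$x$, and the remainder is $\Os(n^{-2})\ee^{-|x|^2/4}$. The Gaussian mean $R(v)$
of the coefficient of $n^{-1}$ is a polynomial in $(H'')^{-1}$ and derivatives of
$H$ and $A$. So we may take $\widetilde A=A(v,0)-\frac12\log\det H''+R/n$.

\begin{lemma}\label{l4}
Let $0<\zeta<1-2\eta$, $\eta<\eta'<(1-\zeta)/2$ and $\rho:=n^{-\eta'}$. On an
enlarged probability space there are an event $\Omega$ and a random vector $W$ in
$\R^p$ such that:
\begin{enumerate}
\item[(a)] $\PP(\Omega^c)=O(\ee^{-cn\rho^2})$, and on $\Omega$ we have
$|W|\le\rho$ and $\sqrt{\T}=\sqrt n|W|+O(n^{-2-\zeta/2})$;
\item[(b)] on $|w|\le\rho$, the measure $\PP(\Omega,W\in dw)$ has density
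\[
(n/2\pi)^{p/2}\exp\{-nJ(w)+A(w)\}\{1+\Os(n^{-2})\},
\]
where $J$ and $A$ are regular and real on $\R^p$, $J(0)=\Os(n^{-4})$,
$\nabla J(0)=\Os(n^{-2})$ and $\nabla^2J(0)=\Id+\Os(n^{-1})$;
\item[(c)] if $\gamma=0$, then $n\{J(w)-\frac12w\cdot w\}$ is regular.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to finitely many linear statistics.} Fix an integer
$k_0\ge7/\eta$. Consider the span of the $(a_ia_j)^\circ$ and of the $g^\circ$,
where $g$ runs over the Taylor coefficients of $g_\theta$ of order at most $k_0$.
Let $f=(f_1,\dots,f_N)$ be an $L^2(\Pi)$-orthonormal basis of this span, with
$f_i=a_i$ for $i\le p$. Put $S:=(P_n-\Pi_n)f$. By (A.1), uniformly for
$|\theta|\le n^{-\eta}$,
\begin{equation}\label{Phi}
M_n(\theta)=\Phi(\theta,S)+O(n^{-7}),\qquad
\Phi(\theta,s):=\mu(\theta)+\psi(\theta)\cdot s .
\end{equation}
Here $\psi(\theta)=(\theta,0)+O(|\theta|^2)$ is a fixed polynomial map, and $\mu$
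is the Taylor polynomial of order $k_0$ of $\EE M_n(\theta)$. By \eqref{crit},
(A.2) and Lemma \ref{l1}, we have $\mu(0)=0$, $\nabla\mu(0)=\Os(n^{-2})$ and
\begin{equation}\label{H}
H_n:=-\nabla^2\mu(0)=\Pi_n(aa^\top)+\gamma(\Pi_n-\nu_n)(aa^\top)+\Os(n^{-2})
=\Id+\Os(n^{-1}).
\end{equation}

\emph{Step 2: the signed root.} Put $Z:=(s_1,\dots,s_p)+\nabla\mu(0)$ and
$y:=(s_{p+1},\dots,s_N)$, so that $\Phi=\theta\cdot Z+\Os(|\theta|^2)$. The
equation $\nabla_\theta\Phi=0$ has a regular solution $\widehat\theta(Z,y)$,
which vanishes at $Z=0$. For real $|s|\le2\rho$ it is $O(\rho)$, and by concavity
it maximizes $\Phi$ over $|\theta|\le n^{-\eta}$. The function
$\Psi:=2\Phi(\widehat\theta,s)$ and its gradient in $Z$ vanish at $Z=0$. Hence
$\Psi=w\cdot w$, where
\begin{equation}\label{w}
w:=Q^{1/2}Z,\qquad Q(Z,y):=\int_0^1(1-x)\nabla_Z^2\Psi(xZ,y)\,dx,\qquad
Q(0)=H_n^{-1}+\Os(n^{-2}).
\end{equation}
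The map $s\mapsto(w,y)$ and its inverse $s(w,y)$ are regular. At $0$ their values
are $\Os(n^{-2})$ and their differentials are $\Id+\Os(n^{-1})$.

\emph{Step 3: smoothing.} By Lemmas \ref{l1} and \ref{l2}, the function
$\kappa(z):=n^{-1}\log\EE\,\ee^{nz\cdot S}$ is regular, with $\nabla\kappa(0)=0$
and $\nabla^2\kappa(0)=\Id+\Os(n^{-1})$. Chernoff's bound gives
$\PP(|S|>\rho/2)=O(\ee^{-cn\rho^2})$. Let $\xi$ be independent of the data, with a
symmetric $C^\infty$ density supported in the unit ball of $\R^N$. Put
\[
S':=S+\delta_n\xi,\qquad \delta_n:=n^{-(5+\zeta)/2}.
\]
Let $\Omega$ be the event that $S'=s(w,y)$ for some $|w|\le\rho$, $|y|\le\rho$,
and on it let $W:=w(S')$. Then
$\{|S|\le\rho/2\}\subset\Omega\subset\{|S|\le2\rho\}$. On $\Omega$ we have
$\T=n|w(S)|^2+O(n^{-6})$ and $|W-w(S)|\le2\delta_n$. This proves (a).

\emph{Step 4: the density.} Let $z=z(s)$ solve $\nabla\kappa(z)=s$, and let
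$\kappa^*(s):=z\cdot s-\kappa(z)$ be the Legendre transform. Both are regular.
Write $\chi(z):=\EE\,\ee^{z\cdot\xi}$. By Fourier inversion, the density of $S'$
at a point $|s|\le2\rho$ is
\[
(n/2\pi)^N\int_{\R^N}\EE\,\ee^{n(z+\mathrm iv)\cdot(S-s)}\,
\chi\big(n\delta_n(z+\mathrm iv)\big)\,dv .
\]
The expectation has modulus at most $\ee^{-n\kappa^*(s)}$. The factor $\chi$ is
bounded, and is $O((n\delta_n|v|)^{-j})$ for every $j$. Since
$n^3\delta_n=n^{(1-\zeta)/2}$, the region $|v|>cn^2$ contributes
$\ee^{-n\kappa^*(s)}O(n^{-j})$ for every $j$. By Lemma \ref{l3}, so does the
region $n^{-1/3}<|v|\le cn^2$. For $|v|\le n^{-1/3}$, symmetry of $\xi$ gives
$\chi=1+O(n^{-3})$, and we apply \eqref{laplace} with exponent
$\kappa(z)+\mathrm iv\cdot s-\kappa(z+\mathrm iv)$. The density of $S'$ is
therefore
\[
(n/2\pi)^{N/2}\exp\{-n\kappa^*(s)+A_0(s)\}\{1+\Os(n^{-2})\},
\]
with $A_0$ regular. It is real, because $v\mapsto-v$ conjugates the integrand.

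Pass to the coordinates $(w,y)$, whose Jacobian has a regular logarithm. The
function $y\mapsto\kappa^*(s(w,y))$ has a regular minimizer
$y(w)=\Os(|w|^2+n^{-1})$, which is $o(\rho)$ for $|w|\le\rho$. Integrate over
$|y|\le\rho$ using \eqref{laplace}, centred at $y(w)$. We obtain (b) with
\begin{equation}\label{J}
J(w):=\kappa^*\big(s(w,y(w))\big)=\min_y\kappa^*(s(w,y)),
\end{equation}
the minimum being local. The estimates at $0$ follow from the end of Step 2.

\emph{Step 5: the case $\gamma=0$.} Let $h_\theta$ be the Taylor polynomial of
$c_\theta-1$ of order $k_0$. Up to that order,
$\mu(\theta)+\kappa(\psi(\theta))$ has the same Taylor coefficients as
$K(\log(1+h_\theta))$. By (A.2) and Lemma \ref{l1},
$\|h_\theta-h_\theta^\bullet\|_\infty=\Os(n^{-1})$ for complex $|\theta|\le1$.
Parts (a) and (b) of Lemma \ref{l2} then show that $nK(\log(1+h_\theta))$ is
regular. Let $E(\theta)$ be its Taylor polynomial of order $k_0$, and put
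\[
\mu_\epsilon(\theta):=-\kappa(\psi(\theta))+\epsilon E(\theta).
\]
Then $\mu_{1/n}-\mu=\Os(|\theta|^{k_0+1})$. So \eqref{Phi} and Steps 2--4 hold
with $\mu_{1/n}$ in place of $\mu$, and we make this replacement.

Treat $\epsilon$ as one more variable. The constructions \eqref{w} and \eqref{J},
applied to $\mu_\epsilon$, give a function $J(w,\epsilon)$ that is jointly
regular. For $\epsilon=0$ and real arguments,
\[
\Phi(\theta,s)=\psi(\theta)\cdot s-\kappa(\psi(\theta))\le\kappa^*(s),
\]
with equality at $s=\nabla\kappa(\psi(\theta))$. Thus
$\frac12|w(s)|^2\le\kappa^*(s)$, with equality at these points. The map
$\theta\mapsto w(\nabla\kappa(\psi(\theta)))$ fixes $0$ and has an invertible
differential there, so its image contains a neighbourhood of $0$. Hence
$J(w,0)=\frac12w\cdot w$ near $0$, and so identically. Since
$\{J(w,\epsilon)-J(w,0)\}/\epsilon$ is regular, (c) follows.
\end{proof}

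\begin{proof}[\bf Proof of Theorem \ref{th1}]
Apply Lemma \ref{l4} with any admissible $\zeta$, and put
$Y:=\sqrt n\,W1_\Omega$. Let $J_k$ and $A_k$ be the homogeneous parts of degree
$k$ of $J$ and $A$. Expand the density as in the proof of \eqref{laplace}. Its
total mass forces $A(0)=\Os(n^{-1})$. With $\phi$ the standard normal density on
$\R^p$, the density of $Y$ on $\Omega$ is
\begin{equation}\label{edge}
\phi(z)\Big\{1+\frac{A_1-J_3}{\sqrt n}+\frac{R_2-J_4-A_1J_3+\frac12J_3^2}{n}
+\frac{R_{\rm odd}}{n^{3/2}}\Big\}(z)+\Os(n^{-2})\ee^{-|z|^2/4}.
\end{equation}
Here $R_2$ is an even polynomial of degree at most two, $R_{\rm odd}$ is an odd
polynomial, and all coefficients are $\Os(1)$. Over $\{|z|^2\le x\}$ the odd terms
integrate to zero. A homogeneous polynomial $R$ of degree $2j$ contributes
$\langle R\rangle G_{p+2j}(x)$, where $\langle R\rangle:=\int R\phi$. Since
$G_{p+2j}=(1+\Delta)^jG_p$ and the total mass is $1-\PP(\Omega^c)$,
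\[
\PP(|Y|^2\le x)=G_p(x)+\frac1n\sum_{j=1}^3B_{j,n}\Delta^jG_p(x)+\Os(n^{-2}),
\]
where
\begin{equation}\label{Bn}
\begin{gathered}
B_{3,n}=\tfrac12\langle J_3^2\rangle,\qquad
B_{2,n}=3B_{3,n}-\langle J_4+A_1J_3\rangle,\\
\EE|Y|^2=p+2B_{1,n}/n+\Os(n^{-2}).
\end{gathered}
\end{equation}
As $|Y|$ has a bounded density on $\Omega$, Lemma \ref{l4}(a) transfers the
expansion to $\T$. It remains to show that $B_{j,n}=B_j+\Os(n^{-1})$.

\emph{Expansion of the signed root.} By Lemmas \ref{l1} and \ref{l2}(c), the
Taylor coefficients of order at most four of $\mu$ and $\kappa$ are within
$\Os(n^{-1})$ of their limits. Those of $\Psi$, $\kappa^*$ and $J$ are obtained
from them by algebraic operations with denominators near $1$. So, with errors
$\Os(n^{-1})$ in the coefficients, we may compute with the limits.

Write $s\cdot f=q=Z\cdot a+q_\perp$ and $h=c_\theta-1$. The limit of $\Phi$, as a
formal series, is
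\[
\Pi\{F(h)+(q-h)F'(h)\},\qquad
F(h)=\frac{h^2}2-\frac{\gamma_1h^3}6+\frac{\gamma_2h^4}{24}-\cdots,
\]
where $F'(h)=g_\theta$. Its critical value is unchanged if we take $\Pi(ah)$ as a
new parameter. Then $h=\theta\cdot a+\frac12e(\theta,\theta)+\cdots$, and all
terms after the first are orthogonal to $a$. Put
$V_{ij}:=\Pi\{q_\perp(e_{ij}-\gamma_1r_{ij})\}$. The terms of $\Phi$ of degrees two
and three in $(\theta,s)$ are $\theta\cdot Z-\frac12|\theta|^2$ and
\[
\Phi_3=\frac{\gamma_1}3t(\theta,\theta,\theta)
-\frac{\gamma_1}2t(\theta,\theta,Z)+\frac12V(\theta,\theta).
\]
At $\theta=Z$ we have $\nabla_\theta\Phi_3=VZ$, and the term of degree four is
\[
\Phi_4=-\frac18\Pi\{e(Z,Z)^2\}+\frac{\gamma_2}{24}\Pi(Z\cdot a)^4+R_{31},
\]
with $R_{31}$ cubic in $Z$ and linear in $y$. Up to degree four, therefore,
\begin{equation}\label{Psi}
\begin{split}
\Psi=|Z|^2&-\frac{\gamma_1}3t(Z,Z,Z)+V(Z,Z)+|VZ|^2\\
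&-\frac14\Pi\{e(Z,Z)^2\}+\frac{\gamma_2}{12}\Pi(Z\cdot a)^4+2R_{31}.
\end{split}
\end{equation}
By \eqref{w}, up to degree two,
\begin{equation}\label{w2}
w=Z-\frac{\gamma_1}6t(Z,Z,\cdot)+\frac12VZ.
\end{equation}

\emph{The first two moments.} The vector $S$ has mean zero, and by Lemma
\ref{l2}(a) its cumulants of order $j$ are $\Os(n^{1-j})$. By Lemma \ref{l2}(c),
$\EE S_iS_j=1_{\{i=j\}}/n+\Os(n^{-2})$. Up to $\Os(n^{-3})$, we have
$\EE S_iS_jS_k=\Pi(f_if_jf_k)/n^2$, the fourth moments are those of
$N(0,\Id/n)$, and the fifth and sixth moments vanish. The event $\Omega^c$ and the
smoothing change $\EE Y$ and $\EE|Y|^2$ by $O(n^{-2})$.

The quadratic part of $\Psi$ is needed more precisely than in \eqref{Psi}. By
\eqref{w}, \eqref{var} and \eqref{H}, its contribution to $\EE|Y|^2$ is, up to
$\Os(n^{-2})$,
\[
n\EE(Z^\top H_n^{-1}Z)=p+n\EE|Z|^2-\tr H_n=p+(\sigma-\gamma\omega)/n .
\]
Put $\bar e:=e-\gamma_1r$; its entries lie in the span of $f_{p+1},\dots,f_N$.
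The other six terms of \eqref{Psi} contribute, in order, $n^{-1}$ times
\[
-\frac{\gamma_1}3|t|^2,\quad(\bar e,r),\quad(\bar e,\bar e),\quad-\frac14[e,e],
\quad\frac{\gamma_2}4m,\quad0,
\]
again up to $\Os(n^{-2})$. This gives \eqref{B1}. Likewise, \eqref{w2} gives
\begin{equation}\label{mean}
\sqrt n\,\EE Y=-\gamma_1\tau/6+\Os(n^{-1}).
\end{equation}

\emph{The terms $J_3$ and $J_4$.} Inverting $\nabla\kappa$ gives, up to degree four,
\[
\kappa^*(s)=\tfrac12\Pi q^2-\tfrac16\Pi q^3-\tfrac1{24}K_4(q,q,q,q)
+\tfrac18|\Pi(q^2f)|^2 .
\]
At $y=0$ the function $(q^2)^\circ$ lies in the span of $f$, so by Lemma
\ref{l2}(c) the last two terms sum to $\frac1{12}\Pi(Z\cdot a)^4$. The minimizer
in \eqref{J} is of second order in $w$. We therefore give $Z$ weight one and $y$
weight two. Up to weight four,
\[
\begin{split}
\kappa^*-\frac\Psi2=\frac\gamma6t(Z,Z,Z)&+\frac12\Pi q_\perp^2
-\frac12\Pi\{q_\perp\,(e-\gamma r)(Z,Z)\}\\
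&+\frac18\Pi\{e(Z,Z)^2\}-\frac{\gamma(\gamma+3)}{24}\Pi(Z\cdot a)^4 .
\end{split}
\]
By \eqref{w2}, $Z=w+\frac{\gamma_1}6t(w,w,\cdot)$ up to weight two. The minimum is
attained at $q_\perp=\frac12(e-\gamma r)(w,w)$. Hence $J_3=\frac\gamma6t(w,w,w)$ and
\[
\begin{split}
J_4=\frac{\gamma\gamma_1}{12}|t(w,w,\cdot)|^2&+\frac\gamma4\Pi\{e(w,w)r(w,w)\}\\
&-\frac{\gamma^2}8\Pi\{r(w,w)^2\}-\frac{\gamma(\gamma+3)}{24}\Pi(w\cdot a)^4 .
\end{split}
\]
By \eqref{edge}, $\sqrt n\,\EE Y=\nabla A_1-\gamma\tau/2+\Os(n^{-1})$. Comparison
with \eqref{mean} gives $A_1(z)=\frac16(2\gamma-1)\tau\cdot z$. Taking Gaussian
moments, we find, up to $\Os(n^{-1})$,
\begin{gather*}
\langle J_3^2\rangle=\frac{\gamma^2}{36}(6|t|^2+9|\tau|^2),\qquad
\langle A_1J_3\rangle=\frac{\gamma(2\gamma-1)}{12}|\tau|^2,\\
\langle J_4\rangle=\frac{\gamma\gamma_1}{12}(2|t|^2+|\tau|^2)+\frac\gamma4[e,r]
-\frac{\gamma^2}8[r,r]-\frac{\gamma(\gamma+3)}8m .
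\end{gather*}
Substitution in \eqref{Bn} yields \eqref{B2} and \eqref{B3}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
By Lemma \ref{l4}(c) we may take $J(w)=\frac12|w|^2$, after changing $A$. The mean
of $\ee^A$ over the sphere $|w|^2=u\le\rho^2$ is
$\ee^{A(0)}\{1+\frac12b_nu+\Os(u^2)\}$ for some $b_n=\Os(1)$, because odd terms
average to zero. The total mass gives
$\ee^{A(0)}=1-pb_n/(2n)+\Os(n^{-2})$. So on $\Omega$ the variable $|Y|^2$ has
density
\[
G_p'(x)\Big\{1+\frac{b_n(x-p)}{2n}+\Os\Big(\frac{(1+x)^2}{n^2}\Big)\Big\},
\qquad0<x\le n\rho^2 .
\]
Its mean is $p+pb_n/n+\Os(n^{-2})$. By \eqref{Bn},
$b_n=2B_1/p+\Os(n^{-1})=b+\Os(n^{-1})$, so $b_n$ may be replaced by $b$. The
density of $(1+b/n)\chi^2_p$ has the same form on this range. Moreover,
$\int_x^\infty(1+y)^2dG_p(y)\le C(1+x)^2\overline G_p(x)$. Integration now gives
the assertion with $|Y|^2$ in place of $\T$, for $x\le2n^\zeta$. Here $\Omega^c$
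and the range beyond $n\rho^2$ are negligible, since $n\rho^2/n^\zeta$ is a
positive power of $n$.

Finally, the hazard rate of $\sqrt{\chi^2_p}$ at $y$ is $O(1+y)$. Shifting
$\sqrt x$ by $O(n^{-2-\zeta/2})$ therefore multiplies $\overline G_p(x)$ by
$1+O(n^{-2})$, and Lemma \ref{l4}(a) completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
For $|\xi|=1$ and $0\le y\le\sqrt n\rho$, put
$R(y,\xi):=nJ(y\xi/\sqrt n)-A(y\xi/\sqrt n)-y^2/2$. By Lemma \ref{l4}(b),
\[
\PP(|Y|^2>x)=(1+o(1))\int_{|\xi|=1}\int_x^{n\rho^2}
\ee^{-R(\sqrt u,\xi)}\,dG_p(u)\,d\xi .
\]
Let $x\le2n^\zeta$. Since $\zeta<1/2$, the value of $J_3$ found above gives
\[
R(\sqrt x,\xi)=\gamma\,t(\xi,\xi,\xi)x^{3/2}/(6\sqrt n)+o(1).
\]
Also $\partial_yR=o(1+y)$ uniformly, so
$R(\sqrt u,\xi)-R(\sqrt x,\xi)=o(1+u-x)$ for $u\ge x$. Given $\chi^2_p>x$, the
excess $\chi^2_p-x$ has exponential tails, uniformly in $x$. The inner integral
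is thus $(1+o(1))\ee^{-R(\sqrt x,\xi)}\overline G_p(x)$. We pass from $|Y|^2$ to
$\T$ as in the preceding proof.
\end{proof}

\begin{proof}[\bf Proof of Remark \ref{global}]
Given $\zeta<1$, choose $\eta<(1-\zeta)/2$. With $h=c_\theta-1$, put
$M(\theta):=\Pi\{F(h)-hF'(h)\}$. By strict convexity of $F$, this is negative for
$\theta\ne0$, and $\nabla^2M(0)=-\Id$. Fix $\epsilon>0$. Lemma \ref{l2}(a),
Chernoff's bound and a finite net give, outside an event of probability
$O(\ee^{-cn})$, the bounds $|M_n-M|\le\epsilon$ on $\Theta_e$ and
$|\nabla^2M_n-\nabla^2M|\le\epsilon$ on a fixed neighbourhood of $0$. For small
$\epsilon$, the function $M_n$ is then negative outside a fixed small ball, and
its Hessian is at most $-\frac12\Id$ inside it. As $M_n(0)=0$, the maximizer has
norm at most $4|\nabla M_n(0)|$, which is $O(\rho)=o(n^{-\eta})$ on $\Omega$. So the
two suprema coincide outside an event of probability $O(\ee^{-cn\rho^2})$, which
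is negligible in all three theorems.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Baggerly, K. A. (1998). Empirical likelihood as a goodness-of-fit measure.
\emph{Biometrika}, {\bf85}, 535--547.
\item Barndorff-Nielsen, O. E. and Hall, P. (1988). On the level-error after
Bartlett adjustment of the likelihood ratio statistic. \emph{Biometrika},
{\bf75}, 374--378.
\item Bartlett, M. S. (1954). A note on the multiplying factors for various
$\chi^2$ approximations. \emph{J. Roy. Statist. Soc. B}, {\bf16}, 296--298.
\item Barvinok, A. (2017). Approximating permanents and hafnians. \emph{Discrete
Analysis}, Paper 2. arXiv:1601.07518.
\item Bickel, P. J. and Ghosh, J. K. (1990). A decomposition for the likelihood
ratio statistic and the Bartlett correction -- a Bayesian argument. \emph{Ann.
Statist.}, {\bf18}, 1070--1090.
\item Bolthausen, E. (1984). An estimate of the remainder in a combinatorial
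central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete}, {\bf66}, 379--386.
\item Bolthausen, E. and G\"otze, F. (1993). The rate of convergence for
multivariate sampling statistics. \emph{Ann. Statist.}, {\bf21}, 1692--1710.
\item Bouzebda, S. and Keziou, A. (2008). A new test procedure of independence in
copula models via $\chi^2$-divergence. arXiv:0803.1572.
\item Bouzebda, S. and Keziou, A. (2010). New estimates and tests of independence
in semiparametric copula models. \emph{Kybernetika}, {\bf46}, 178--201.
\item Chen, L. H. Y., Fang, X. and Shao, Q.-M. (2013). From Stein identities to
moderate deviations. \emph{Ann. Probab.}, {\bf41}, 262--293.
\item Cordeiro, G. M. and Ferrari, S. L. P. (1991). A modified score test
statistic having chi-squared distribution to order $n^{-1}$. \emph{Biometrika},
{\bf78}, 573--582.
\item Does, R. J. M. M. (1983). An Edgeworth expansion for simple linear rank
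statistics under the null-hypothesis. \emph{Ann. Statist.}, {\bf11}, 607--624.
\item Genest, C., Ghoudi, K. and Rivest, L.-P. (1995). A semiparametric estimation
procedure of dependence parameters in multivariate families of distributions.
\emph{Biometrika}, {\bf82}, 543--552.
\item Joe, H. (1997). \emph{Multivariate Models and Dependence Concepts}. Chapman
\& Hall, London.
\item Keziou, A. and Regnault, P. (2017). Semiparametric estimation of mutual
information and related criteria: optimal test of independence. \emph{IEEE Trans.
Inform. Theory}, {\bf63}, 57--71.
\item Kolassa, J. and Robinson, J. (2011). Saddlepoint approximations for
likelihood ratio like statistics with applications to permutation tests.
\emph{Ann. Statist.}, {\bf39}, 3357--3368.
\item Lawley, D. N. (1956). A general method for approximating to the distribution
of likelihood ratio criteria. \emph{Biometrika}, {\bf43}, 295--303.
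\item Liu, H.-L., Liu, S.-H. and Lu, D. (2026). Refined Cram\'er-type moderate
deviations by Stein's method under dependence. arXiv:2610.29078.
\item Liu, S.-H. and Zhang, Z.-S. (2023). Cram\'er-type moderate deviations under
local dependence. \emph{Ann. Appl. Probab.}, {\bf33}. arXiv:2112.10946.
\item Maurey, B. (1979). Construction de suites sym\'etriques. \emph{C. R. Acad.
Sci. Paris S\'er. A}, {\bf288}, 679--681.
\item McCullagh, P. (2014). An asymptotic approximation for the permanent of a
doubly stochastic matrix. \emph{J. Stat. Comput. Simul.}, {\bf84}, 404--414.
\item Nelsen, R. B. (1999). \emph{An Introduction to Copulas}. Springer, New York.
\item Roos, B. (2020). On the accuracy in a combinatorial central limit theorem:
the characteristic function method. arXiv:2004.11739.
\item Schneller, W. (1989). Edgeworth expansions for linear rank statistics.
\emph{Ann. Statist.}, {\bf17}, 1103--1123.
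\item Schneller, W. (2026). Edgeworth expansions for linear rank statistics --
consolidated version. arXiv:2607.05284.
\item van Zwet, W. R. (1982). On the Edgeworth expansion for the simple linear
rank statistic. \emph{Colloq. Math. Soc. J\'anos Bolyai}, {\bf32}, 889--909.
\end{list}
\end{document}
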